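\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\Real}{\operatorname{Re}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\lap}{\partial\bar\partial}

\title{Subcritical Spikes Only Displace the Complex Ginibre Spectrum:\\
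Transport in Total Variation up to Rank $N^{1/2-\varepsilon}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $A_N=X_N+P$, with $X_N$ complex Ginibre of entry variance $1/N$ and $P$ deterministic, not necessarily normal.
\textbf{(a)} Suppose that $(I-zP)^{-1}$ is bounded on $|z|\le1$, uniformly in $N$, and that $\Tr P^*P+|\Tr P|\le N^{1/2-\varepsilon}$. We show that $A_N$ can be coupled with a Ginibre matrix $G_N$ so that, with probability at least $1-N^{-c}$,
$$\lambda_j(A_N)=\lambda_j(G_N)+N^{-1}\xi_P\bigl(\lambda_j(G_N)\bigr)\qquad\text{for all }j=1,\dots,N.$$
Here $\xi_P$ is a deterministic smooth function, computed explicitly from $\det(I+P^*P-\bar zP-zP^*)$.
\textbf{(b)} Under the same assumptions every eigenvalue moves by much less than the mean spacing, which is impossible for $\sqrt N$ orthogonal spikes of the same fixed strength. The law of the rightmost eigenvalue changes by at most $N^{-c}$ in Kolmogorov distance, and some perturbations of different ranks have asymptotically indistinguishable spectra.
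\textbf{(c)} For an arbitrary sequence $P_N$, the spectra of $A_N$ and $X_N$ are mutually contiguous if and only if $|\Tr P_N|+\sum_{k\ge1}\|P_N^k\|_{\mathrm{HS}}^2$ stays bounded as $N\to\infty$.
\end{abstract}

\section{Introduction}

\subsection{Background}

Let $X_N$ be an $N\times N$ matrix of independent $\mathcal{CN}(0,1/N)$ variables, and let $A_N=X_N+P$. When $P$ has bounded rank and norm, its eigenvalues outside the unit disk create outliers and those inside do not \citep{tao,bc}. This is the non-Hermitian BBP transition. Below the transition the spike should be irrelevant, and this has been examined one statistic at a time. \citet{lz} proved that the edge correlation functions keep their Ginibre limits for fixed rank. \citet{wu} considered $P=\sigma uu^*$ with $\sigma<1$ and the rightmost eigenvalue, whose Gumbel law for $P=0$ is proved in \citet{bender} and \citet{cesx}.

The approach of \citet{wu} is to pair the edge eigenvalues of $A_N$ with those of $X_N$ at distance $O(1/N)$. The displacement estimate given there omits the eigenvalue condition numbers, and we do not use it. It does suggest a question. Can the spiked spectrum be paired in this way with the spectrum of \emph{some} Ginibre matrix?

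We show that it can, for all $N$ eigenvalues at once and through a deterministic map. The result holds for a polynomially growing number of spikes, a range in which the spiked and unspiked laws are asymptotically singular.

\subsection{Main Results}

Write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Hilbert--Schmidt norm. Let $\mu_P$ be the law on $\C^N$ of the eigenvalues of $X_N+P$, listed in uniformly random order. For $K\ge1$, call $P$ \emph{$K$-subcritical} if $I-zP$ is invertible and $\|(I-zP)^{-1}\|\le K$ for all $|z|\le1$. Examples are all $P$ with $\|P\|\le1-1/K$ and, for a suitable $K$, all direct sums of copies of a fixed matrix of spectral radius less than one. We measure the size of $P$ by
\[
r(P)=\|P\|_2^2+|\Tr P|.
\]
A $K$-subcritical matrix has $r(P)\le2K^2\operatorname{rank}P$.

For such a matrix the function
\begin{equation}\label{eq:f}
f_P(z)=-\ln\det\bigl(I+P^*P-\bar zP-zP^*\bigr)
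\end{equation}
is smooth near the closed unit disk. We extend it to $\C$ by a smooth radial cutoff that depends only on $K$ and equals $1$ near the disk. Expand $f_P(\rho e^{i\theta})=\sum_{j}\hat f_j(\rho)e^{ij\theta}$ and define
\begin{equation}\label{eq:xi}
\xi_P=\bar\partial\Bigl(\tfrac12\hat f_0(\rho)+\sum_{j<0}\hat f_j(\rho)e^{ij\theta}\Bigr),
\qquad
\Psi_P(z)=z+\frac{\xi_P(z)}{N},
\end{equation}
where $\bar\partial=\frac12(\partial_x+i\partial_y)$. We let $\Psi_P$ act on $\C^N$ coordinatewise.

\begin{theorem}[Transport of the spectrum]\label{thm:main}
Fix $K\ge1$ and $0<\varepsilon\le1/10$. For $N\ge N_0(K,\varepsilon)$ and every $K$-subcritical $N\times N$ matrix $P$ with $r(P)\le N^{1/2-\varepsilon}$,
\[
\TV\bigl(\mu_P,\ (\Psi_P)_\#\mu_0\bigr)\le N^{-\varepsilon^2/3}.
\]
Moreover $\|\xi_P\|_{C^j}\le C_{j,K}\,r(P)$ for every $j$.
\end{theorem}

\begin{corollary}[Spike irrelevance]\label{cor}
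Under the assumptions of Theorem~\ref{thm:main}:
\begin{enumerate}[label=(\alph*)]
\item $A_N$ can be coupled with a Ginibre matrix $G_N$ so that, with probability at least $1-N^{-\varepsilon^2/3}$ and for a suitable labelling, $\lambda_j(A_N)=\Psi_P(\lambda_j(G_N))$ for all $j$. On this event
\[
\max_j|\lambda_j(A_N)-\lambda_j(G_N)|\le C_K\,r(P)/N.
\]
\item Let $M_N$ and $M_N^{(0)}$ be the largest real parts of the eigenvalues of $A_N$ and $X_N$. Then
\[
\sup_{x}\bigl|\Prob(M_N\le x)-\Prob(M_N^{(0)}\le x)\bigr|\le2N^{-\varepsilon^2/3}.
\]
\item If $Q$ satisfies the same assumptions and $f_Q=f_P$, then $\TV(\mu_P,\mu_Q)\le2N^{-\varepsilon^2/3}$.
\end{enumerate}
\end{corollary}

The order of the displacement in (a) is sharp. Let $P$ be $\sigma$ times an orthogonal projection of rank $r$, with $0<\sigma<1$. In every coupling $\Tr A_N-\Tr G_N=\sigma r+O_\Prob(1)$, so some eigenvalue moves by at least $(\sigma r-O_\Prob(1))/N$. In particular no matching within $o(N^{-1/2})$ exists once $r\ge\sqrt N$.

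Our last result needs no assumption on the rank, norm or spectrum of the perturbation. Put
\[
\cA(P)=\sum_{k\ge1}\|P^k\|_2^2\in[0,\infty].
\]

\begin{theorem}[Arbitrary perturbations]\label{thm:dich}
Let $P_N$ be any sequence of deterministic $N\times N$ matrices.
\begin{enumerate}[label=(\alph*)]
\item If $\limsup_N\bigl(|\Tr P_N|+\cA(P_N)\bigr)<\infty$, then Theorem~\ref{thm:main} applies with $r(P_N)=O(1)$, and $\mu_{P_N}$ and $\mu_0$ are mutually contiguous.
\item If $|\Tr P_N|+\cA(P_N)\to\infty$, then $\TV(\mu_{P_N},\mu_0)\to1$.
\end{enumerate}
\end{theorem}

Both measures in Theorem~\ref{thm:main} have mass one, so a lower bound on the density of $\mu_P$ suffices. We obtain it by removing the eigenvalues one at a time from the Schur decomposition, starting at the edge. Each removal compresses the spike to a hyperplane. Two facts make the resulting product computable to relative error $o(1)$. First, $f_P$ is conserved by the compressions, on average and up to a constant and a dilation (Lemmas~\ref{lem:alg} and~\ref{lem:stab}). Second, on every centred circle $\Psi_P$ is the boundary value of a holomorphic map of the exterior, so the largest terms can be evaluated exactly (Lemma~\ref{lem:loewner}).

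\section{The Pure Ginibre Ensemble: A Nested Labelling}

Let $m$ be the uniform probability measure on the unit disk. The letter $\omega$ denotes a point of the unit circle, and $\oint$ is the average over $\omega$. We put $\langle h\rangle(s)=\oint h(\sqrt s\,\omega)$. Green's formula gives
\begin{equation}\label{eq:green}
\langle h\rangle'(s)=\int(\lap h)(\sqrt s\,z)\,\dd m(z).
\end{equation}
An event has \emph{overwhelming probability} if its complement has probability $O(N^{-D})$ for every $D$.

\subsection{Linear Statistics}

The eigenvalues of $\sqrt n\,X_n$ form the determinantal process whose kernel is the projection onto the span of $\zeta^je^{-|\zeta|^2/2}$, $0\le j<n$. Thus the eigenvalues $z_1,\dots,z_n$ of $X_n$ have intensity $\rho_n(z)=\frac n\pi\Prob(\Gamma_n>n|z|^2)$, where $\Gamma_n$ is a Gamma variable of shape $n$.

\begin{lemma}[Mean and concentration]\label{lem:lin}
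For real, bounded, Lipschitz $h$ let $S(h)=\sum_{j\le n}h(z_j)-n\int h\,\dd m$.
\begin{enumerate}[label=(\alph*)]
\item $|\E S(h)|\le\frac12\Lip(h)$, and $\E S(h)=\frac12\int\lap h\,\dd m+O(n^{-1/2}\|h\|_{C^2})$ if $h\in C^2$.
\item If $\|h\|_\infty\le\ell$ and $\Lip(h)\le\ell$, then $\Prob(|S(h)|>x\ell)\le Ce^{-x}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\E S(h)=n\,\E\int_1^{\Gamma_n/n}\langle h\rangle(s)\,\dd s$. Expanding $\langle h\rangle$ at $s=1$ gives (a).

Part (b) is a bound of the type proved by \citet{bd}; here is a short proof. Let $\Pi$ be the projection kernel and $T$ multiplication by $e^{th/2}$. Tilting by $e^{tS(h)}$ gives the determinantal process of the projection $\Pi_t$ onto $T(\operatorname{ran}\Pi)$. Hence
\[
\frac{\dd^2}{\dd t^2}\ln\E e^{tS(h)}=\|(1-\Pi_t)h\Pi_t\|_2^2 .
\]
Since $(1-\Pi_t)h\Pi_t=(1-\Pi_t)T(1-\Pi)h\Pi T^{-1}\Pi_t$, this is at most $e^{2|t|\ell}\operatorname{Var}S(h)$. Also
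\[
\operatorname{Var}S(h)=\frac12\iint|h(z)-h(w)|^2|\Pi(z,w)|^2\le\ell^2\,\E|\Tr X_n|^2=\ell^2 .
\]
Take $t=\pm1/\ell$ and use (a).
\end{proof}

\subsection{Regular Configurations}

For a labelled configuration $z\in\C^N$ and $n\le N$, put
\[
\cD_n(h)=\sum_{j\le n}h\bigl(\sqrt{N/n}\,z_j\bigr)-n\int h\,\dd m,
\qquad w_n=\sqrt{N/n}\,z_n,\qquad \omega_n=\frac{z_n}{|z_n|}.
\]
Let $\Lambda=(\ln N)^2$. Call $z$ \emph{regular} if
\begin{equation}\label{eq:reg}
\bigl||w_n|^2-1\bigr|\le\Lambda n^{-1/2},\qquad|\cD_n(h)|\le\Lambda^2\|h\|_{C^4}
\end{equation}
for all $n\le N$ and all smooth $h$ supported in $\{|w|\le2\}$.

\begin{lemma}[Nested labelling]\label{lem:reg}
With overwhelming probability the eigenvalues of $X_N$ admit a regular labelling.
\end{lemma}

\begin{proof}
Determinantal processes with projection kernels $\Pi\le\Pi'$ can be coupled so that the first is contained in the second \citep{goldman,lyons}. Composing these couplings gives a labelling for which $\{\sqrt{N/n}\,z_j:j\le n\}$ has the law of the spectrum of $X_n$, for every $n$. Subtracting intensities shows that $n|w_n|^2$ has the law of $\Gamma_n$. This gives the first bound.

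Let $h_k$, $k\in\mathbb Z^2$, be the Fourier exponentials of the square $[-3,3]^2$. By Lemma~\ref{lem:lin}(b), with overwhelming probability $|\cD_n(h_k)|\le C\Lambda(1+|k|)$ for all $n\le N$ and $|k|\le N$. For $|k|>N$ this bound is trivial. Summing the Fourier series of $h$ gives the second bound.
\end{proof}

We shall only use levels $n\ge N^\varepsilon$. All points in $\cD_n$ then have modulus at most $1+o(1)$. So \eqref{eq:reg} applies, up to a constant, to functions defined on any fixed neighbourhood of the closed disk, and $\cD_n$ annihilates constants. With $h^-(w)=h(\sqrt{1-1/n}\,w)$, the definition gives
\begin{equation}\label{eq:star}
\cD_n(h)=\cD_{n-1}(h^-)+h(w_n)-\oint h+\frac{\langle h\rangle'(1)}{2n}+O\bigl(n^{-2}\|h\|_{C^2}\bigr).
\end{equation}

\section{The Potential and the Transport Map}

\subsection{Dimension-Free Bounds}

Let $P$ be $K$-subcritical, of any dimension. Constants in this section depend on $K$ but not on the dimension. Write
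\[
H_P(w)=P^*P-\bar wP-wP^*,\qquad\Sigma(w)=(I+H_P(w))^{-1},\qquad R_\omega=(I-\bar\omega P)^{-1}.
\]
Since $P=\oint\omega R_\omega$, we have $\|P\|\le K$. The eigenvalues of $P$ have modulus at most $1-1/K$. Define the Hermitian matrix $Z_\omega=Z_\omega(P)$ by
\[
I+H_P(s\omega)=(I+P^*P)^{1/2}(I-sZ_\omega)(I+P^*P)^{1/2},\qquad s\in\mathbb R.
\]
Because $\Sigma(\omega)=R_\omega R_\omega^*\le K^2$ for every $\omega$, we get
\begin{equation}\label{eq:Z}
\|Z_\omega\|\le1-\eta_K,\quad\eta_K=\frac1{2K^4},
\qquad
f_P(s\omega)-f_P(0)=\sum_{p\ge1}\frac{s^p}{p}\Tr Z_\omega^p .
\end{equation}
Hence, for some $\eta=\eta(K)>0$, the matrix $(I+\lambda H_P(w))^{-1}$ is bounded for $|w|\le1+\eta$ and $|\lambda-1|\le\eta$. It remains bounded when we put $w=s\omega$ and continue holomorphically to complex $|s|\le1+\eta$. We call this continuation the \emph{radial extension}.

An \emph{expression} is a noncommutative polynomial in $P$, $P^*$ and finitely many such inverses, with coefficients smooth in the parameters. It is \emph{centred} if it vanishes identically at $P=0$. Parameter derivatives of centred expressions are centred. Use $(I+H)^{-1}=I-H+H(I+H)^{-1}H$. It shows that a centred expression $\phi$ is a linear combination of $P$, $P^*$, and bounded products containing at least two factors $P$ or $P^*$. Therefore
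\begin{equation}\label{eq:expr}
\|\phi\|\le C,\qquad\|\phi\|_2\le C\|P\|_2,\qquad|\Tr\phi|\le C\,r(P).
\end{equation}

The derivatives of $f_P$ are traces of centred expressions, and $|f_P(0)|\le\|P\|_2^2$. The angular Fourier multiplier in \eqref{eq:xi} is a contraction on every Sobolev space $H^j(\C)$. It follows that $\xi_P$ has compact support and
\begin{equation}\label{eq:fbound}
\|f_P\|_{C^j}+\|\xi_P\|_{C^j}\le C_j\,r(P).
\end{equation}

\subsection{Algebraic Identities}

Let $\cJ=\frac12(\rho\partial_\rho+|\partial_\theta|)$, where $|\partial_\theta|$ multiplies $e^{ij\theta}$ by $|j|$. This operator commutes with dilations and annihilates constants. Define
\[
\Upsilon(w)=\Sigma(w)-P\Sigma(w)P^*,\qquad
k(\omega,w)=\Tr\bigl[\Sigma(\omega)\Upsilon(w)-\Sigma(\omega)-\Sigma(w)+I\bigr].
\]
The kernel $k$ will describe the change of $f_P(w)$ when an eigenvalue at $\omega$ is removed.

\begin{lemma}[Conservation identities]\label{lem:alg}
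Let $P$ be $K$-subcritical.
\begin{enumerate}[label=(\alph*)]
\item $\oint f_P=0$, $\oint\omega f_P(\omega)=\Tr P$, $\cJ f_P(\omega)=\Tr(\Sigma(\omega)-I)$, and $\langle f_P\rangle'(1)=\cA(P)$.
\item $\oint k(\omega,w)=-\cA(P)$ for every $w$, and likewise for the radial extension.
\item $k(\omega,\omega')=k(\omega',\omega)$ if $|\omega|=|\omega'|=1$.
\item $k(\omega,\omega)-\Tr(\Sigma(\omega)-I)^2=-\lap f_P(\omega)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\noindent\textit{Part (a).}
On the circle $f_P(\omega)=2\Real\sum_{j\ge1}\bar\omega^j\Tr P^j/j$. This gives the first two identities and $|\partial_\theta|f_P=\Tr(R_\omega+R_\omega^*-2I)$. Since $\bar\omega PR_\omega=R_\omega-I$,
\[
\rho\partial_\rho f_P(\omega)=\Tr\Sigma(\omega)(\bar\omega P+\omega P^*)=\Tr\bigl(2\Sigma(\omega)-R_\omega-R_\omega^*\bigr).
\]
Adding gives the third identity. Averaging the third over $\omega$ gives the fourth.

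\medskip
\noindent\textit{Parts (b) and (c).}
Put $Y=P-w$ and $c=1-|w|^2$, so that $\Sigma=(Y^*Y+c)^{-1}$. Let $\widetilde\Sigma=(YY^*+c)^{-1}$, which has the same trace. Then
\[
Y\Sigma=\widetilde\Sigma Y,\qquad Y\Sigma Y^*=I-c\widetilde\Sigma,\qquad Y^*\widetilde\Sigma Y=I-c\Sigma .
\]
Substituting $P=Y+w$ gives $P\Sigma P^*-P^*\widetilde\Sigma P=\Sigma-\widetilde\Sigma$, that is, $\Upsilon=\widetilde\Sigma-P^*\widetilde\Sigma P$. By cyclicity of the trace,
\[
\Tr\Sigma(\omega)\Upsilon(w)=\Tr\widetilde\Sigma(w)\Upsilon(\omega).
\]
On the circle $\Upsilon(\omega)=R_\omega+R_\omega^*-I$, whose average is $I$. So the last display has average $\Tr\Sigma(w)$. This proves (b), and the radial extension follows by analyticity.

If also $|w|=1$, then $\widetilde\Sigma(w)=R_w^*R_w$. Since $R_w$ and $R_\omega$ commute, $\Tr\widetilde\Sigma(w)\Upsilon(\omega)=\Tr\Sigma(w)\Upsilon(\omega)$. This proves (c).

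\medskip
\noindent\textit{Part (d).}
The left side is $\Tr\Sigma(\Upsilon-\Sigma)=-\Tr\Sigma P\Sigma P^*=-\lap f_P$.
\end{proof}

\subsection{The Cost of the Transport}

From here to the end of Section~\ref{sec:proof}, $P$ satisfies the assumptions of Theorem~\ref{thm:main}. We drop the subscript from $f_P$, $\xi_P$, $\Psi_P$ and put $r=N^{1/2-\varepsilon}$. By \eqref{eq:fbound}, $\Psi$ is an orientation-preserving diffeomorphism of $\C$ for large $N$. Define
\[
\kappa(s)=1+\frac{\langle f\rangle'(s)}{2N},\qquad
v(s)=\frac{\langle|\xi|^2\rangle(s)}N+2Ns\bigl(\kappa(s)-1-\ln\kappa(s)\bigr),\qquad
\cV=N\int_0^1v(s)\,\dd s.
\]
By \eqref{eq:green}, the supremum and the total variation of $v$ on $[0,1]$ are $O(r^2/N)$.

\begin{lemma}[Exact circle averages]\label{lem:loewner}
We have $N(|\Psi(z)|^2-|z|^2)=\cJ f(z)+|\xi(z)|^2/N$. If $0<s\le1$ and the curve $\omega\mapsto\Psi(\sqrt s\,\omega)$ winds once around $y$, then
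\[
\oint\ln|\Psi(\sqrt s\,\omega)-y|=\ln\bigl(\sqrt s\,\kappa(s)\bigr).
\]
\end{lemma}

\begin{proof}
In polar coordinates \eqref{eq:xi} reads
\[
\xi(\rho\omega)=\frac\omega2\Bigl[\frac12\hat f_0'(\rho)+\sum_{j\ge1}\Bigl(\hat f_{-j}'(\rho)+\frac j\rho\hat f_{-j}(\rho)\Bigr)\bar\omega^j\Bigr].
\]
Thus $2\Real(\bar z\xi)=\cJ f$, which is the first claim. Also $\bar\omega(\Psi(\rho\omega)-y)$ is an absolutely convergent power series in $\bar\omega$ with constant term $\rho\kappa(\rho^2)$. Its winding number is zero, so it has no zero in the closed disk. Apply the mean value property to its logarithm.
\end{proof}

Let $p_0(z)\propto\prod_{i<j}|z_i-z_j|^2e^{-N\sum|z_j|^2}$ be the density of $\mu_0$, and put
\[
T(z)=\ln\frac{p_0(\Psi z)\prod_j\det D\Psi(z_j)}{p_0(z)}.
\]

\begin{lemma}[Entropy of the transport]\label{lem:cost}
Under $\mu_0$ we have $\E T=-\cV+O(r^2/N)$.
\end{lemma}

\begin{proof}
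Let $a(z,w)=(\xi(z)-\xi(w))/(N(z-w))$ and $b=\ln|1+a|-\Real a$. The part of $T$ that is linear in $\xi$ equals $(Np_0)^{-1}\sum_j\operatorname{div}_{z_j}(p_0\,\xi(z_j))$ and has mean zero. The rest is
\begin{equation}\label{eq:T2}
\sum_{i\ne j}b(z_i,z_j)-\frac1N\sum_j|\xi(z_j)|^2+O\bigl(\|\xi\|_{C^1}^2/N\bigr).
\end{equation}
Here $b$ is symmetric, $|b|\le Cr^2/N^2$, and $|\nabla_zb|\le Cr^2/(N^2|z-w|)$.

The two-point function is $\rho_N\otimes\rho_N-|\Pi|^2$. Its second term has mass $N$ and contributes $O(r^2/N)$. The function $z\mapsto\int b(z,w)\,(\rho_N+Nm)(\dd w)$ has Lipschitz constant $O(r^2/N)$. So by Lemma~\ref{lem:lin}(a) we may replace $\rho_N$ by $Nm$ in both sums, which gives
\[
\E T=N^2\iint b\,\dd m\,\dd m-\int|\xi|^2\dd m+O(r^2/N).
\]
Lemma~\ref{lem:loewner}, applied with $s=|z|^2$ and $y=\Psi(w)$ for $|w|<|z|$, gives
\[
\iint\ln|1+a|\,\dd m\,\dd m=2\int_0^1s\ln\kappa(s)\,\dd s.
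\]
The same identity holds with $f$ replaced by $tf$, $0\le t\le1$. Subtracting its derivative at $t=0$ yields $\iint b\,\dd m\,\dd m=2\int_0^1s(\ln\kappa-\kappa+1)\,\dd s$.
\end{proof}

\section{Schur Deflation and the Likelihood Ratio}

\subsection{The Recursion}

Take a Schur decomposition of $X_n$ with uniformly random order and phases. The unitary factor $U$ is Haar distributed, and the strictly upper triangular entries are independent $\mathcal{CN}(0,1/n)$ variables. These two objects and the eigenvalues $y$ are independent. Adding $P$ multiplies the density by $\exp(2n\Real\Tr P^*X_n-n\|P\|_2^2)$. After integrating out the triangular entries, the joint law of $(y,U)$ is multiplied by
\begin{equation}\label{eq:schur}
e^{\Xi-n\Theta},\qquad
\Xi=2n\Real\sum_j\bar y_j(U^*PU)_{jj},\qquad
\Theta=\sum_{i\ge j}|(U^*PU)_{ij}|^2 .
\end{equation}
So $\dd\mu_P/\dd\mu_0=L_n(P;y):=\E_Ue^{\Xi-n\Theta}$; compare \citet[Proposition~1.3]{lz}. This function is continuous, and it is symmetric in $y$ because both laws are exchangeable.

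Let $P^u$ be the compression of $P$ to $u^\perp$. Placing $y_n$ first and conditioning on the first column of $U$ gives
\begin{equation}\label{eq:rec}
L_n(P;y)=\E_u\Bigl[e^{-n\,u^*H_P(y_n)u}\,
L_{n-1}\Bigl(\sqrt{\tfrac n{n-1}}\,P^u;\ \sqrt{\tfrac n{n-1}}\,(y_j)_{j<n}\Bigr)\Bigr],
\end{equation}
with $u$ uniform on the unit sphere. The rest of this section proves the following bound.

\begin{proposition}[Lower bound on the density]\label{prop:lower}
For $N\ge N_0(K,\varepsilon)$ and every regular $z\in\C^N$,
\[
\ln L_N(P;\Psi z)\ge\cD_N(f)-\frac12\int\lap f\,\dd m+\cV-N^{-3\varepsilon^2/4}.
\]
\end{proposition}

Fix a regular $z$, and put
\[
n_*=\lceil N^\varepsilon\rceil,\qquad r_n=n^{1/2-\varepsilon},\qquad
\delta_n=\frac{r_n}{\sqrt n}=n^{-\varepsilon},\qquad\delta_*=\delta_{n_*}\le N^{-\varepsilon^2}.
\]
Note that $r\sqrt{n/N}\le r_n$. On the scale of level $n$ the transport is described by
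\[
\psi_n(w)=\sqrt{N/n}\,\Psi\bigl(\sqrt{n/N}\,w\bigr)=w+O(r_n/n),
\qquad e_n(w)=n\bigl(|\psi_n(w)|^2-|w|^2\bigr)=O(r_n).
\]

We define a Markov chain $P_N=P,\,P_{N-1},\dots$, where $P_n$ acts on an $n$-dimensional space. Given $P_n$, let $\gamma_n$ be a standard complex Gaussian vector in that space, independent of the past, and set
\[
\hS_n=\Bigl(I+H_{P_n}(\psi_n(w_n))+\frac{e_n(w_n)}nI\Bigr)^{-1},\quad
x_n=\hS_n^{1/2}\gamma_n,\quad u_n=\frac{x_n}{|x_n|},\quad
P_{n-1}=\sqrt{\tfrac n{n-1}}\,P_n^{u_n}.
\]
Let $K'\ge K$ be a constant, to be fixed in Lemma~\ref{lem:stab}. We stop at the first level $n=\tau$ at which one of the following holds: $P_n$ is not $K'$-subcritical, $r(P_n)>K'r_n$, or $n=n_*$. For $n>\tau$ the matrix $\hS_n$ is positive definite, and it and its inverse are bounded. Let $\Q$ be the law of the chain. We write $f_n,\Sigma_n,\Upsilon_n,k_n,\cA_n$ for the objects attached to $P_n$.

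The vector $u_n$ has the angular Gaussian law, whose density with respect to the uniform law is $(\det\hS_n)^{-1}(u^*\hS_n^{-1}u)^{-n}$. Put $\vartheta(q)=q-\ln(1+q)$ and
\[
q_n=u_n^*(\hS_n^{-1}-I)u_n,\qquad
F_n(w)=e_n(w)-\ln\det\Bigl(I+H_{P_n}(\psi_n(w))+\frac{e_n(w)}nI\Bigr).
\]
Changing measure at each step of \eqref{eq:rec} gives
\begin{equation}\label{eq:change}
L_N(P;\Psi z)\ge\E_\Q\Bigl[\mathbf 1_{\{\tau=n_*\}}\,L_*\,
\exp\sum_{n_*<n\le N}\bigl(F_n(w_n)-n\vartheta(q_n)\bigr)\Bigr],
\end{equation}
where $L_*=L_{n_*}(P_{n_*};y)$ and $y_j=\sqrt{N/n_*}\,\Psi(z_j)$.

We write $Y\prec b$, or $Y=O_\prec(b)$, if for each $\alpha>0$ we have $|Y|\le N^\alpha b$ with overwhelming $\Q$-probability. Such bounds are uniform in $P$, $z$ and $n$, and are asserted only for the steps that the chain performs. For the quadratic forms and martingales below, moment bounds of every order at fixed parameters give bounds uniform in the parameters, by a net of polynomial size. The same applies to each parameter derivative. Norms in $w$ are taken on a small fixed neighbourhood of the closed disk.

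\subsection{One Step of the Chain}

Call an operator $Q$ at level $n$ \emph{light} if $\|Q\|\le C$ and $|\Tr Q|+\|Q\|_2^2\le Cr_n$. Sums and products of light operators are light. By \eqref{eq:expr}, centred expressions in $P_n$ are light. So is $\hS_n^{-1}-I$, and hence so is $\hS_n-I$.

\begin{lemma}[Quadratic forms]\label{lem:quad}
Let $Q$ be light and determined by $P_n$. Then
\begin{equation}\label{eq:quad}
n\,u_n^*Qu_n=\Tr\Sigma_n(\omega_n)Q+\cM_n[Q]+O_\prec(\delta_n)\prec r_n,
\end{equation}
where $\cM_n[Q]=x_n^*Qx_n-\Tr\hS_nQ$. Given the past, $\cM_n[Q]$ has mean zero and $L^p$ norm at most $C_p\|Q\|_2$. Moreover
\begin{align}
\Tr(\hS_n-I)&=\cJ f_n(\omega_n)-e_n(\omega_n)+O_\prec(\delta_n),\label{eq:tr1}\\
\Tr(\hS_n-I)^2&=\Tr(\Sigma_n(\omega_n)-I)^2+O_\prec(\delta_n).\label{eq:tr2}
\end{align}
\end{lemma}

\begin{proof}
The bound on $\cM_n[Q]$ is the usual moment bound for Gaussian quadratic forms, and holds for any $Q$. It gives $x_n^*Qx_n\prec r_n$ and $|x_n|^2=n+O_\prec(\sqrt n)$. Hence $n\,u_n^*Qu_n=x_n^*Qx_n+O_\prec(\delta_n)$.

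Let $\beta=\omega_n-\psi_n(w_n)\prec n^{-1/2}$. Then
\[
\hS_n-\Sigma_n(\omega_n)=-\hS_n\Bigl(\bar\beta P_n+\beta P_n^*+\frac{e_n(w_n)}nI\Bigr)\Sigma_n(\omega_n).
\]
The trace of this matrix against a light $Q$ is $O_\prec(r_n/\sqrt n+r_n^2/n)=O_\prec(\delta_n)$. This proves \eqref{eq:quad}, and the choice $Q=\hS_n+\Sigma_n(\omega_n)-2I$ proves \eqref{eq:tr2}. The trace of the matrix itself is $-e_n(\omega_n)+O_\prec(\delta_n)$. With Lemma~\ref{lem:alg}(a) this proves \eqref{eq:tr1}.
\end{proof}

Call a sequence of smooth functions $h_n$ \emph{slow of size $b_n$} if, for every $j$,
\[
\|h_n\|_{C^j}\prec b_n,\qquad\|h_n-h_{n-1}\|_{C^j}\prec b_n/n.
\]

\begin{lemma}[One compression]\label{lem:step}
For a centred expression $\phi$, the sequence $\Tr\phi(P_n)$ is slow of size $r_n$ as a function of the parameters. With overwhelming probability $P_\tau$ is $2K'$-subcritical. With $\cM_n(w)=\cM_n[\Upsilon_n(w)-I]$,
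\begin{equation}\label{eq:step}
f_{n-1}(w)-f_n^-(w)=-\frac1n\bigl(k_n(\omega_n,w)+\cM_n(w)+O_\prec(\delta_n)\bigr).
\end{equation}
This holds in every $C^j$ norm, and uniformly for the radial extension to $|s|\le1$.
\end{lemma}

\begin{proof}
Write $P=P_n$ and $u=u_n$. Extend $P^u$ by zero on the line through $u$. This changes neither $f_{P^u}$ nor the trace of a centred expression.

\medskip
\noindent\textit{Step 1: Slow variation.}
By \eqref{eq:quad}, the difference
\[
E=P^u-P=-uu^*P-Puu^*+(u^*Pu)uu^*
\]
satisfies $\|E\|_2^2\prec r_n/n$. So the segments from $P$ to $P^u$ and from $P^u$ to $P_{n-1}$ consist of $2K'$-subcritical matrices. Taylor's formula gives
\[
\Tr\phi(P^u)-\Tr\phi(P)=\Tr\phi_1E+\Tr\phi_2E^*+O(\|E\|_2^2)
\]
for some expressions $\phi_1,\phi_2$ in $P$. Since $P\phi_1$ and $\phi_1P$ are centred,
\[
\Tr\phi_1E=-u^*P\phi_1u-u^*\phi_1Pu+(u^*Pu)(u^*\phi_1u)\prec r_n/n.
\]
The term with $\phi_2$ is treated in the same way. By \eqref{eq:expr}, multiplying $P^u$ by $\sqrt{n/(n-1)}$ changes the trace by $O(r_n/n)$.

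\medskip
\noindent\textit{Step 2: The determinant.}
On $u^\perp$, the matrix $I+H_{P^u}(w)$ is the compression of $B=I+H_P(w)-P^*uu^*P$. Its determinant is $(u^*B^{-1}u)\det B$. The rank-one update formula therefore gives, with $\Sigma=\Sigma_n(w)$,
\[
\frac{\det(I+H_{P^u}(w))}{\det(I+H_P(w))}
=(1-u^*P\Sigma P^*u)(u^*\Sigma u)+(u^*P\Sigma u)(u^*\Sigma P^*u).
\]
By \eqref{eq:quad} the right side is $1+u^*(\Upsilon_n(w)-I)u+O_\prec(r_n^2/n^2)$. Hence
\[
f_{P^u}(w)-f_n(w)=-\frac1n\Bigl(\Tr\Sigma_n(\omega_n)(\Upsilon_n(w)-I)+\cM_n(w)+O_\prec(\delta_n)\Bigr).
\]
The same computation holds for the radial extension, with the logarithm continued from real $s$.

\medskip
\noindent\textit{Step 3: Rescaling.}
We have $H_{P_{n-1}}(w)=\frac n{n-1}H_{P^u}(\sqrt{1-1/n}\,w)$. Expanding in the factor $\frac n{n-1}$ and using Step~1 gives
\[
f_{n-1}(w)=f_{P^u}^-(w)+\frac1n\Tr(\Sigma_n(w)-I)+O_\prec(r_n/n^2).
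\]
Replacing $w$ by $\sqrt{1-1/n}\,w$ on the right side of the result of Step~2 costs $O_\prec(r_n/n^2)$. Adding the two formulas gives \eqref{eq:step}.
\end{proof}

\begin{lemma}[Averaging]\label{lem:avg}
Let $h_t$, $n<t\le N$, be slow of size $t^{-\alpha}$, with $\alpha>0$ fixed. Then
\[
\sum_{n<t\le N}\Bigl(h_t(w_t)-\oint h_t\Bigr)\prec n^{-\alpha}.
\]
The same holds for functions on the circle, with $\omega_t$ in place of $w_t$.
\end{lemma}

\begin{proof}
The term $t=n+1$ is $O_\prec(n^{-\alpha})$. By \eqref{eq:reg} and \eqref{eq:star}, each other term equals $\cD_t(h_t)-\cD_{t-1}(h_{t-1})+O_\prec(t^{-1-\alpha})$, and the sum telescopes. Fix a smooth radial $\chi$ that vanishes near $0$ and equals $1$ for $|w|\ge1/2$. For functions on the circle, apply the first claim to $\chi(w)h_t(w/|w|)$.
\end{proof}

\subsection{Conservation and Stability}

\begin{lemma}[The spike stays subcritical]\label{lem:stab}
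If $K'=K'(K,\varepsilon)$ is large enough, then $\tau=n_*$ with overwhelming probability. For $n_*\le n\le N$ there are random constants $c_n$ such that, in every $C^j$ norm,
\begin{equation}\label{eq:cons}
f_n(w)=f\bigl(\sqrt{n/N}\,w\bigr)+c_n+O_\prec(\delta_n).
\end{equation}
Moreover
\begin{equation}\label{eq:decay}
\|P_n\|_2^2\le C_K\,r\,\frac nN+O_\prec(\delta_n),\qquad
|\Tr P_n|\le C_K\,r\sqrt{\frac nN}+O_\prec(\delta_n).
\end{equation}
\end{lemma}

\begin{proof}
\noindent\textit{Step 1: Conservation up to the stopping level.}
For $n\ge\tau$,
\[
f_n(w)-f\bigl(\sqrt{n/N}\,w\bigr)=\sum_{n<t\le N}(f_{t-1}-f_t^-)\bigl(\sqrt{n/(t-1)}\,w\bigr).
\]
Insert \eqref{eq:step}. The error terms sum to $O_\prec(\delta_n)$. By Burkholder's inequality the martingale terms sum to
\[
O_\prec\Bigl(\bigl(\textstyle\sum_{t>n}r_t/t^2\bigr)^{1/2}\Bigr)=O_\prec(n^{-1/4}).
\]
The functions $\omega\mapsto t^{-1}k_t(\omega,\sqrt{n/(t-1)}\,w)$ are slow of size $r_t/t$, and so are their $w$-derivatives. By Lemma~\ref{lem:avg} we may replace them by their averages at a total cost $O_\prec(r_n/n)$. By Lemma~\ref{lem:alg}(b) these averages do not depend on $w$. This proves \eqref{eq:cons} for $n\ge\tau$, and also its radial extension to $|s|\le1$.

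By Lemma~\ref{lem:alg}(a), $\|P_n\|_2^2\le\cA_n=\int\lap f_n\,\dd m$ and $\Tr P_n=\oint\omega f_n$. So \eqref{eq:decay} follows from \eqref{eq:cons} and \eqref{eq:fbound}. In particular $r(P_n)\le(2C_K+1)r_n$ for $n\ge\tau$ with overwhelming probability, where $C_K$ does not depend on $K'$.

\medskip
\noindent\textit{Step 2: The resolvent bound.}
Let $p$ be the smallest even integer exceeding $2\eta_K^{-1}\ln N$. Apply Cauchy's estimate on $|s|=1$ to the radial extension of \eqref{eq:cons}. By \eqref{eq:Z},
\[
\Tr Z_\omega(P_n)^p\le N(1-\eta_K)^p+O_\prec(p\,\delta_*)\le N^{-\varepsilon^2/2}
\]
for all $\omega$ and $n\ge\tau$, with overwhelming probability. Hence $\|Z_\omega(P_n)\|\le e^{-\varepsilon^2\eta_K/5}=:1-\eta'$. It follows that $I+H_{P_n}(\omega)\ge\eta'$, that is, $\|(I-\bar\omega P_n)^{-1}\|\le\eta'^{-1/2}$. We already know that $P_n$ is $2K'$-subcritical, so the maximum principle extends this bound to the disk.

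Choose $K'\ge\max(K,\,2C_K+1,\,\eta'^{-1/2})$. Then $P_\tau$ meets neither of the first two stopping conditions, so $\tau=n_*$.
\end{proof}

\begin{lemma}[The remaining levels]\label{lem:last}
Outside an event of $\Q$-probability $O(N^{-1/20})$, we have $\ln L_*\ge-O_\prec(\delta_*)$.
\end{lemma}

\begin{proof}
Let $B_n$ be the traceless part of $\sqrt n\,P_n$, and $b_n=\|B_n\|_2^2$. Then
\[
b_{n-1}\le\|B_n^{u_n}\|_2^2=b_n-|B_nu_n|^2-|B_n^*u_n|^2+|u_n^*B_nu_n|^2 .
\]
Suppose that $n>\tau$ and $\|P_n\|_2\le1/100$. Since $|x_n|^2\le\|\hS_n\|\,|\gamma_n|^2$, conditionally on the past we have
\[
\E\,u_nu_n^*\ge\frac{\hS_n}{n\|\hS_n\|}\ge\frac{0.9}{n}I.
\]
Also $|\Tr\hS_nB_n|^2\le\|\hS_n-I\|_2^2\,b_n\le Cr_nb_n$ and $\E|x_n|^{-8}\le Cn^{-4}$. So $\E|u_n^*B_nu_n|^2\le Cr_nb_n/n^2$. Altogether the conditional mean of $b_{n-1}$ is at most $(1-\frac3{2n})b_n$.

By Lemma~\ref{lem:stab}, with overwhelming probability $\tau=n_*$ and $\|P_n\|_2\le1/100$ for all $n_*\le n\le\sqrt N$. Iterating from level $\lfloor\sqrt N\rfloor$, the expectation of $b_{n_*}$ on this event is at most
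\[
C\sqrt N\,(n_*/\sqrt N)^{3/2}\le CN^{-1/10}.
\]
Thus $b_{n_*}\le N^{-1/20}$ outside an event of probability $O(N^{-1/20})$.

Jensen's inequality in \eqref{eq:schur} gives
\[
\ln L_*\ge-2|\Tr P_{n_*}|\Bigl|\sum_{j\le n_*}y_j\Bigr|-b_{n_*}-|\Tr P_{n_*}|^2 .
\]
We have $r\sqrt{n_*/N}=O(N^{-\varepsilon/2})$. So $\sum_jy_j\prec1$ by \eqref{eq:reg}, and $\Tr P_{n_*}\prec\delta_*$ by \eqref{eq:decay}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}

\begin{proof}
We evaluate the exponent in \eqref{eq:change}. All sums run over $n_*<n\le N$. Note that $\sum\delta_n/n=O(\delta_*)$.

\medskip
\noindent\textit{Step 1: Replacing $F_n$ by $f_n$.}
Let $g_n(y,\lambda)=-\ln\det(I+\lambda H_{P_n}(y))$. Then
\[
F_n(w)-f_n(w)=n\vartheta(e_n/n)+g_n\bigl(\psi_n,(1+e_n/n)^{-1}\bigr)-g_n(w,1).
\]
The derivatives of $g_n$ are slow of size $r_n$ by Lemma~\ref{lem:step}. The functions $\psi_n(w)-w$ and $e_n/n$ are slow of size $r_n/n$. Writing the difference of the two values of $g_n$ as an integral along a segment shows that $F_n-f_n$ is slow of size $r_n^2/n=\delta_n^2$.

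On the circle $F_n(\omega)=e_n(\omega)-\ln|\det(P_n-\psi_n(\omega))|^2$, and the curve $\psi_n$ winds once around every eigenvalue of $P_n$. Since $\langle\cJ f\rangle(s)=2Ns(\kappa(s)-1)$, Lemma~\ref{lem:loewner} gives the exact value
\[
\oint(F_n-f_n)=\oint e_n-2n\ln\kappa(n/N)=v(n/N).
\]
Also $\sum v(n/N)=\cV+O(n_*r^2/N)$. By Lemma~\ref{lem:avg},
\begin{equation}\label{eq:S1}
\sum F_n(w_n)=\sum f_n(w_n)+\cV+O_\prec(\delta_*).
\end{equation}

\medskip
\noindent\textit{Step 2: Telescoping.}
By \eqref{eq:star}, Lemma~\ref{lem:alg}(a) and \eqref{eq:step},
\begin{equation}\label{eq:tele}
f_n(w_n)=\cD_n(f_n)-\cD_{n-1}(f_{n-1})-\frac{\cA_n}{2n}
-\frac1n\cD_{n-1}\bigl(k_n(\omega_n,\cdot)+\cM_n\bigr)+O_\prec\Bigl(\frac{\delta_n}n\Bigr).
\end{equation}
The functional $\cD_{n-1}$ is deterministic under $\Q$. So the terms $n^{-1}\cD_{n-1}(\cM_n)$ are martingale differences with conditional $L^p$ norms $O(\Lambda^2\sqrt{r_n}/n)$. Their sum is $O_\prec(n_*^{-1/4})$. The boundary term $\cD_{n_*}(f_{n_*})$ is $O_\prec(\delta_*)$ by \eqref{eq:fbound} and \eqref{eq:decay}.

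\medskip
\noindent\textit{Step 3: A quadratic corrector.}
With $\chi$ as in Lemma~\ref{lem:avg} and $\hat w=w/|w|$, define
\[
W_n(y,w)=\chi(y)k_n(\hat y,w)-\tfrac12\chi(y)\chi(w)k_n(\hat y,\hat w),
\qquad
\mathcal Z_n=\frac1n(\cD_n\otimes\cD_n)W_n .
\]
The sequence $W_n$ is slow of size $r_n$, so $\mathcal Z_n\prec r_n/n$. By Lemma~\ref{lem:alg}(c),
\[
W_n(\omega,w)+W_n(w,\omega)=k_n(\omega,w).
\]
Let $d_n(h)=h(\omega_n)-\oint h$. By \eqref{eq:reg} and \eqref{eq:star}, $\cD_n-\cD_{n-1}=d_n+O_\prec(n^{-1/2})$ as functionals on $C^5$. Therefore
\begin{align*}
n(\mathcal Z_n-\mathcal Z_{n-1})
&=(d_n\otimes\cD_{n-1})k_n+\tfrac12(d_n\otimes d_n)k_n+O_\prec(\delta_n)\\
&=\cD_{n-1}\bigl(k_n(\omega_n,\cdot)\bigr)+\tfrac12\bigl(k_n(\omega_n,\omega_n)+\cA_n\bigr)+O_\prec(\delta_n),
\end{align*}
where the second line uses Lemma~\ref{lem:alg}(b,c). Substitute this in \eqref{eq:tele} and sum. The terms $\cA_n$ cancel, leaving
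\begin{equation}\label{eq:S2}
\sum f_n(w_n)=\cD_N(f)+\sum\frac{k_n(\omega_n,\omega_n)}{2n}+O_\prec(\delta_*).
\end{equation}

\medskip
\noindent\textit{Step 4: The spherical correction.}
By Lemma~\ref{lem:loewner}, $e_n(\omega)=(\cJ f)(\sqrt{n/N}\,\omega)+O(r^2/N)$. Together with \eqref{eq:cons} and \eqref{eq:tr1}, this gives $\Tr(\hS_n-I)\prec\delta_n$.

Put $\zeta_n=\gamma_n^*(\hS_n-I)\gamma_n$. Then $\zeta_n\prec\sqrt{r_n}$ and $q_n=-\zeta_n/|x_n|^2$, so
\[
n\vartheta(q_n)=\frac{\zeta_n^2}{2n}+O_\prec(\delta_n/n).
\]
The conditional mean of $\zeta_n^2$ is $(\Tr(\hS_n-I))^2+\Tr(\hS_n-I)^2$. The event $|\Tr(\hS_n-I)|\le1$ is determined by the past, and on it the conditional $L^p$ norms of $\zeta_n^2$ are $O(r_n)$. Since $\sum r_n^2/n^2=O(\delta_*^2)$, Burkholder's inequality and \eqref{eq:tr2} give
\begin{equation}\label{eq:S3}
\sum n\vartheta(q_n)=\sum\frac{\Tr(\Sigma_n(\omega_n)-I)^2}{2n}+O_\prec(\delta_*).
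\end{equation}

\medskip
\noindent\textit{Step 5: Conclusion.}
By \eqref{eq:S1}, \eqref{eq:S2}, \eqref{eq:S3} and Lemma~\ref{lem:alg}(d), the exponent in \eqref{eq:change} equals
\[
\cD_N(f)+\cV-\sum\frac{\lap f_n(\omega_n)}{2n}+O_\prec(\delta_*).
\]
By Lemma~\ref{lem:avg} and \eqref{eq:cons}, the last sum is
\[
\frac1{2N}\sum\langle\lap f\rangle(n/N)+O_\prec(\delta_*)=\frac12\int\lap f\,\dd m+O_\prec(\delta_*).
\]
Now restrict the expectation in \eqref{eq:change} to the event on which these errors, and the one in Lemma~\ref{lem:last}, total at most $N^{-4\varepsilon^2/5}$. That event has $\Q$-probability $1-O(N^{-1/20})$, and the proposition follows.
\end{proof}

\section{Spike Irrelevance in Total Variation}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The bound on $\xi_P$ is \eqref{eq:fbound}. Let $z$ have law $\mu_0$ and put $Y=T(z)+\ln L_N(P;\Psi z)$. Then $e^Y$ is the density of $\Psi^{-1}_\#\mu_P$ with respect to $\mu_0$. Hence
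\[
\E e^Y=1,\qquad\TV(\mu_P,\Psi_\#\mu_0)=\E(1-e^Y)_+ .
\]
Let $\mathcal R$ be the event that $z$ admits a regular labelling. The functions $T$, $L_N$ and $\cD_N(f)$ are symmetric. So on $\mathcal R$, Proposition~\ref{prop:lower} gives
\[
Y\ge Y'-N^{-3\varepsilon^2/4},\qquad Y'=T+\cV+\cD_N(f)-\frac12\int\lap f\,\dd m.
\]
Lemmas~\ref{lem:lin}(a) and~\ref{lem:cost} give $\E Y'=O(N^{-\varepsilon})$. Moreover $|Y'|\le N^C$ everywhere, and $\mathcal R$ has overwhelming probability. Therefore
\[
\E\bigl[(e^Y-1-Y)\mathbf 1_{\mathcal R}\bigr]\le\Prob(\mathcal R^c)-\E[Y\mathbf 1_{\mathcal R}]\le2N^{-3\varepsilon^2/4}.
\]
Since $(1-e^y)_+^2\le2(e^y-1-y)$, the Cauchy--Schwarz inequality yields
\[
\E(1-e^Y)_+\le\Prob(\mathcal R^c)+2N^{-3\varepsilon^2/8}\le N^{-\varepsilon^2/3}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
For (a), couple the two spectra maximally and sample each matrix given its spectrum. Part (c) is the triangle inequality.

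For (b), we bound the probability that $M_N^{(0)}$ lies in a short interval. Let $\nu(x)=\int_{\Real z>x}\rho_N$, and define $x_0$ by $\nu(x_0)=(\ln N)^2$. A determinantal void probability is at most the exponential of minus the mean count. So $\Prob(M_N^{(0)}\le x_0)\le e^{-(\ln N)^2}$.

The density of $\Gamma_N$ has logarithmic derivative at least $-CN^{-1/2}\ln N$ up to $N+4\sqrt N\ln N$. Its hazard rate is therefore $O(N^{-1/2}\ln N)$ up to $N+3\sqrt N\ln N$. Thus $|\nabla\rho_N|\le C\sqrt N(\ln N)\rho_N$ for $|z|\le1+N^{-1/2}\ln N$. The integral of $|\nabla\rho_N|$ outside this disk is $o(1)$. For $x\ge x_0$ we get
\[
-\nu'(x)\le\int_{\Real z>x}|\nabla\rho_N|\le C\sqrt N(\ln N)^3 .
\]
So an interval of length $O(N^{-1/2-\varepsilon})$ contains $M_N^{(0)}$ with probability $O(N^{-\varepsilon}(\ln N)^3)$. Now use (a).
\end{proof}

\section{Arbitrary Perturbations}

\subsection{A Small-Ball Estimate}

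\begin{lemma}[Distance from triangular form]\label{lem:ball}
Suppose that $\|P_N\|_2\to\infty$. Let $\Theta$ be as in \eqref{eq:schur} for $P_N$, with $U$ Haar distributed. For every fixed $M>0$ and all large $N$, $\Prob(\Theta\le M)\le e^{-4NM}$.
\end{lemma}

\begin{proof}
Reveal the columns $u_1,u_2,\dots$ of $U$ in order. Put $B_1=P_N$ and $B_{j+1}=B_j^{u_j}$, so that $\Theta=\sum_j|B_ju_j|^2$. The numbers $c_j=\|B_j\|_2^2+\sum_{i<j}|B_iu_i|^2$ satisfy
\[
c_j\ge c_{j+1}\ge c_j-|B_j^*u_j|^2 .
\]
Let $j\le J=\lfloor N/2\rfloor$ and $n=N-j+1$. Given the past, each squared coordinate modulus of $u_j$ has the law of a $\mathrm{Beta}(1,n-1)$ variable $\beta$. Diagonalizing $B_jB_j^*$ or $B_j^*B_j$ and using convexity gives the conditional bounds
\[
\E(c_{j+1}/c_j)^{-N/4}\le\E(1-\beta)^{-N/4}\le2,
\qquad
\E e^{-N|B_ju_j|^2}\le\E e^{-N\|B_j\|_2^2\beta}\le\|B_j\|_2^{-2}.
\]
Fix $R>M$. The first bound controls the event $c_{J+1}\le R$. On the event $\{c_{J+1}>R,\ \Theta\le M\}$ we have $\|B_j\|_2^2\ge R-M$ for all $j\le J$, and the second bound applies. Hence
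\[
\Prob(\Theta\le M)\le2^J\bigl(R/\|P_N\|_2^2\bigr)^{N/4}+e^{NM}(R-M)^{-J}.
\]
Take $R$ large in terms of $M$, and then $N$ large.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dich}}

\begin{proof}
\noindent\textit{Part (a).}
Write $P=P_N$ and suppose that $1+\cA(P)\le a$. The matrix $S=\sum_{k\ge0}P^{*k}P^k$ satisfies $I\le S\le aI$ and $P^*SP=S-I\le(1-1/a)S$. So $\|P^k\|^2\le a(1-1/a)^k$, and $P$ is $K$-subcritical with $K$ and $r(P)$ bounded. By Theorem~\ref{thm:main} it suffices to compare $\Psi_\#\mu_0$ with $\mu_0$.

The relative entropy of $\Psi_\#\mu_0$ with respect to $\mu_0$ is $-\E T$. This is $O(1)$ by \eqref{eq:T2}, using only that $\xi$ is smooth, compactly supported and bounded in $C^1$. The map $\Psi^{-1}$ has the same form, so the relative entropy in the other direction is also $O(1)$. Bounded relative entropy implies contiguity.

\medskip
\noindent\textit{Part (b).}
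Carleman's inequality \citep[Section~XI.6]{ds} states that
\[
\|(I-B)^{-1}\|\prod_j\bigl|(1-\lambda_j(B))e^{\lambda_j(B)}\bigr|\le e^{(1+\|B\|_2^2)/2}.
\]
Suppose that $\|P_N\|_2$ is bounded and the spectral radius of $P_N$ is at most $1-\eta$. The inequality then bounds $(I-zP_N)^{-1}$ for $|z|\le1+\eta/2$, so $\cA(P_N)$ is bounded by Cauchy's estimate. After passing to subsequences, it therefore suffices to treat three cases.

\medskip
\noindent\textit{Case 1: $|\Tr P_N|\to\infty$.}
The statistic $\Tr A_N\sim\mathcal{CN}(\Tr P_N,1)$ separates the two laws.

\medskip
\noindent\textit{Case 2: $\|P_N\|_2\to\infty$.}
Let $S=\sum_j|y_j|^2-(N+1)/2$, where $y$ is the spectrum. Under $\mu_0$, homogeneity shows that $N\sum_j|y_j|^2$ is Gamma distributed with shape $N(N+1)/2$. So $S$ is tight and $\E_0e^{-S}\le C$. Tilting $\mu_0$ by $e^{-S}$ dilates it by $\lambda=(1+1/N)^{-1/2}$. Thus by \eqref{eq:schur},
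\[
\E_{P_N}e^{-S}=\E_0e^{-S}\cdot\E_0\bigl[e^{\lambda\Xi-N\lambda^2\Theta}\,e^{-N\Theta/(N+1)}\bigr],
\]
where $\E_0$ includes the Haar average. Formula \eqref{eq:schur} for $tP_N$ shows that $\E_0e^{t\Xi-Nt^2\Theta}=1$ for every real $t$. Use this with $t=\lambda$ on $\{\Theta>M\}$. On $\{\Theta\le M\}$, use Cauchy--Schwarz and $t=2\lambda$. This gives
\[
\E_{P_N}e^{-S}\le C\bigl(e^{-M/2}+e^{NM}\Prob(\Theta\le M)^{1/2}\bigr).
\]
By Lemma~\ref{lem:ball}, and since $M$ is arbitrary, the left side tends to zero. So $S\to+\infty$ in $\mu_{P_N}$-probability.

\medskip
\noindent\textit{Case 3: $r(P_N)$ is bounded and the spectral radius has a limit at least $1$.}
We have $|\det(I-tP_N)|\le\exp(|t||\Tr P_N|+|t|^2\|P_N\|_2^2/2)$. Along a subsequence, $\Tr P_N^k\to\tau_k$ for every $k$, and $\det(I-tP_N)$ converges locally uniformly to an entire function $d$. This function has a zero in the closed unit disk.

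If $\sum_k|\tau_k|^2/k$ were finite, then for $|t|<1$ we would have $d(t)=\exp(-\sum_k\tau_kt^k/k)$ and
\[
\bigl|\ln|d(t)|\bigr|\le C\Bigl(\ln\frac1{1-|t|^2}\Bigr)^{1/2}.
\]
This excludes zeros both inside the disk and on its boundary. So $\sum_k|\tau_k|^2/k=\infty$.

For fixed $k$, the variable $\Tr A_N^k-\Tr X_N^k$ has mean $\Tr P_N^k$ by phase invariance. Its gradient in the entries of $X_N$ has squared norm of order $k^2\|A_N^{k-1}-X_N^{k-1}\|_2^2$, which has bounded mean. The Gaussian Poincar\'e inequality bounds its variance by $O(1/N)$. The traces $\Tr X_N^k$ converge jointly to independent $\mathcal{CN}(0,k)$ variables \citep{rv}. Hence the $\Tr A_N^k$ converge to independent $\mathcal{CN}(\tau_k,k)$ variables. Since $\sum_k|\tau_k|^2/k=\infty$, the first $\ell$ traces separate the two laws with a limiting error that tends to zero as $\ell\to\infty$.
\end{proof}

\section{Discussion}

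\subsection{Summary of Results}

For a uniformly subcritical perturbation with $r(P)\le N^{1/2-\varepsilon}$, the asymptotic probability of any spectral event is that of the corresponding event for the displaced Ginibre spectrum. By Lemmas~\ref{lem:alg}(a) and~\ref{lem:loewner}, the outward component of the displacement at an edge point $\omega$ is
\[
\frac1{2N}\bigl(\|(\omega-P)^{-1}\|_2^2-N\bigr).
\]
For $r$ orthogonal spikes of strength $\sigma\in(0,1)$, the point $1$ moves right by $r\bigl((1-\sigma)^{-2}-1\bigr)/(2N)$.

\subsection{Indistinguishable Spikes}

In this range the spectrum depends on $P$, asymptotically, only through the polynomial $\det(I+H_P(z))$. For the $3\times3$ nilpotent Jordan block this polynomial is $4-3|z|^2$. It is the same for the rank-one matrix $\sqrt3\,e_1e_2^*$. Let $P$ and $Q$ be direct sums of $\ell\le N^{1/2-\varepsilon}/3$ copies of these two matrices, padded with zeros. They differ in rank, norm and Jordan type, yet $\TV(\mu_P,\mu_Q)\to0$ by Corollary~\ref{cor}(c). If $\ell\to\infty$, both laws are asymptotically singular to $\mu_0$ by Theorem~\ref{thm:dich}.

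\subsection{Comparison with Prior Work}

Corollary~\ref{cor}(b) contains the distributional spike irrelevance stated by \citet{wu} and extends it to non-normal spikes of growing rank. Its error is a power of $N$. Any expansion of the unspiked distribution function to logarithmic accuracy, such as the one studied there, therefore transfers unchanged. The results of \citet{lz}, \citet{zhang} and \citet{mo} concern correlation functions of fixed order. The last two allow perturbations of full rank, whereas Theorem~\ref{thm:main} treats smaller perturbations and controls all $N$ eigenvalues jointly.

Successive compressions with tilted spherical measures are used by \citet{mo} for a bounded number of steps. Approximate transport maps for one-dimensional log-gases are due to \citet{shch} and \citet{bfg}. For planar Coulomb gases, small changes of variables as in Lemma~\ref{lem:cost} underlie the fluctuation theorems of \citet{ahm} and \citet{ls}. The description of a growing droplet by exterior conformal maps comes from the normal matrix model \citep{wz,hw}. The additional difficulty here is that $\mu_P$ is given only by the unitary integral \eqref{eq:schur}. For Hermitian models, contiguity of the spectrum below the BBP threshold is proved by \citet{omh} and \citet{pwbm}.

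\subsection{Scope}

The proofs use the complex Gaussian law of $X_N$. They also require $K$ to be fixed, so Theorem~\ref{thm:main} does not describe spikes that approach the unit circle. The exponent $\varepsilon^2/3$ has not been optimized. We have shown that the exponent $1/2$ is optimal for matching the spectra below the mean spacing. We expect that transport by a smooth map also fails in general beyond rank $\sqrt N$, but we have not proved this.

\end{document}
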